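# Projections of the Relative (α, β)-Entropy without Convexity: Generic Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosh and Basu proved that the forward projection of the relative (α, β)-entropy exists and is unique on a closed set of densities whose β-th powers form a convex set. In this paper, we remove the convexity assumption at the cost of an exceptional set of priors. Let α > 0 and β ∈ ℝ, and consider any set of densities closed in $L_\alpha$. Among the priors at finite divergence from this set, we show that those having a unique projection, which attracts every minimizing sequence, are dense. When $L_1$ is separable, the others form a meagre subset of the space of all priors. For β ≥ α, all bounded exponential tilts of any prior at finite divergence have such a projection, apart from a σ-porous set of tilts. For β < α, a dense set of priors also satisfies a weakened Pythagorean inequality. Each of these two refinements fails in the complementary range of parameters. We further derive the projection on an ordinary linear family with finitely many constraints when max(α, β) > 1, under moment and positivity conditions and, if min(α, β) > 1, for a non-atomic dominating measure. Consequences for minimum divergence estimation are discussed.

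**Keywords:** relative entropy; logarithmic super divergence; information projection; variational principle; porosity; linear family

## 1. Introduction

Many problems in information theory and statistics ask for the member of a set $\mathbb E$ of densities that is closest to a given prior density $q$. For the Kullback–Leibler divergence (KLD), Csiszár [1] proved that this forward projection exists and is unique if $\mathbb E$ is convex, closed and at finite divergence from $q$. Ghosh and Basu [2] studied the same problem for the relative (α, β)-entropy

$$
\mathcal{RE}_{\alpha,\beta}(p,q)=\frac{1}{\alpha-\beta}\log\int p^\alpha d\mu-\frac{\alpha}{\beta(\alpha-\beta)}\log\int p^\beta q^{\alpha-\beta}d\mu+\frac1\beta\log\int q^\alpha d\mu, \tag{1}
$$

where α > 0, β ∈ ℝ, and the cases β = 0 and β = α are limits. This is the logarithmic super divergence of [3]. Up to scaling, it includes the KLD in both directions, the Rényi divergence and the relative α-entropy. Extending [4], Theorem 6 of [2] gives a unique forward projection when β ≠ α, the set $\mathbb E^\beta=\{p^\beta:p\in\mathbb E\}$ is convex and closed, and the divergence is finite somewhere on $\mathbb E$.

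This hypothesis is restrictive. For β ∉ {0, 1}, a proper β-power mean of two distinct densities does not integrate to one, so the convexity has to be understood up to normalization. For β > 0, it then corresponds, through escort densities, to the generalized convexity of van Erven and Harremoës [5], under which Kumar and Sason [6] proved the existence of Rényi projections; see also [7]. Most parametric models do not satisfy it, and neither do most families defined by ordinary moment constraints when β ≠ 1. The projection on the latter is posed as an open question in ([2], Remark 6).

Convexity also underlies the generalized projections of Topsøe [8], Li [9] and Lardy et al. [10], which are common limits of minimizing sequences. Other existence results require closedness in a weak topology [11]. A larger family of divergences containing (1) has recently been studied in [12].

For nearest points in Banach spaces, there is a classical theory without convexity. Stechkin [13] showed that a generic point of a uniformly convex space has a unique nearest point in a given closed set; see [14,15] for refinements. Related generic statements follow from Stegall's variational principle [16] and its relatives [17,18]. The cases 0 < β ≤ α of our problem are close to that setting, because the relevant sets are relatively weakly compact. For β > α or β ≤ 0 they are merely bounded in $L_1$, where Stegall's principle fails in general. Moreover, outside the range 0 < β < α, the divergence can be infinite on a dense set of priors.

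Our aim is to obtain a projection theorem for all closed sets and all values of the tuning parameters. The contributions are as follows.

1. For any set $\mathbb E$ and any prior at finite divergence from it, a unique generalized projection exists for all bounded tilts of the prior outside a σ-porous set (Theorem 2). The tool is a variational principle for bounded subsets of $L_1$, with convergence in measure in place of norm convergence (Theorem 1).
2. For any $L_\alpha$-closed set, the conclusion of ([2], Theorem 6) holds for a dense subset of the priors at finite divergence. If $L_1(\mu)$ is separable, it fails only on a meagre set. There is a porosity refinement for β ≥ α and a Pythagorean refinement for β < α. This is our main result (Theorem 3).
3. Both of these parameter ranges are exact, and the exceptional set cannot be dispensed with (Examples 1–3).
4. We answer the question on linear families for finitely many constraints and max(α, β) > 1, under moment and positivity conditions, with μ non-atomic if min(α, β) > 1 (Theorem 4).

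The iteration used for β < α is that of Borwein and Preiss [19], in the gauge form of Li and Shi [20]. The treatment of linear families combines entropy duality, as in [21], with the use of Lyapunov's theorem in non-convex problems, as in [22].

## 2. The Relative (α, β)-Entropy and Its Projections

### 2.1. Definition through Escort Densities

Let $(\Omega,\mathcal A,\mu)$ be σ-finite, let $\mathbb S$ be the set of probability densities, and put $\mathbb S_\alpha=\mathbb S\cap L_\alpha(\mu)$. For non-negative functions, $p_n\to p$ in $L_\alpha(\mu)$ if and only if $p_n^\alpha\to p^\alpha$ in $L_1(\mu)$. We give the space of priors $\mathbb S_\alpha$ the complete metric

$$\rho(p,q)=\|p-q\|_1+\|p^\alpha-q^\alpha\|_1 .$$

It is separable whenever $L_1(\mu)$ is. The escort density of $p$ is $p_\alpha=p^\alpha/\int p^\alpha d\mu$, and $Q$, $Q_\alpha$ denote the measures with densities $q$, $q_\alpha$.

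Throughout, $s=\beta/\alpha$ and $\kappa=\alpha s(s-1)$. For $a,b>0$, put

$$
d(a,b)=\frac{a^sb^{1-s}-sa-(1-s)b}{s(s-1)},
$$

with the limits $a\log(a/b)-a+b$ at $s=1$ and $b\log(b/a)+a-b$ at $s=0$. On the boundary, set $d(0,0)=0$, $d(a,0)=a/(1-s)$ if $s<1$, and $d(0,b)=b/s$ if $s>0$. The remaining boundary values are $+\infty$. Then $d$ is non-negative, convex, lower semi-continuous and homogeneous of degree one.

For non-negative $u,v\in L_1(\mu)$, let $H(u,v)=\int d(u,v)\,d\mu$. With values in $[0,\infty]$, we have

$$
\mathcal{RE}_{\alpha,\beta}(p,q)=\frac1\kappa\log\big[1+s(s-1)H(p_\alpha,q_\alpha)\big], \tag{2}
$$

which is read as $H(p_\alpha,q_\alpha)/\alpha$ when $\kappa=0$.

For $c>0$ and $u\in\mathbb S$, the quantity $H(u,cq_\alpha)$ equals $c^{1-s}H(u,q_\alpha)$ plus a constant. Hence, for any positive multiple $v$ of $q_\alpha$, the functions $p\mapsto H(p_\alpha,v)$ and $p\mapsto\mathcal{RE}_{\alpha,\beta}(p,q)$ have the same minimizers and the same minimizing sequences. We use this without further comment.

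**Lemma 1.** *The following statements hold.*

1. *$H$ is jointly lower semi-continuous in $L_1(\mu)$.*
2. *For each $\delta>0$ there is $\gamma>0$ such that $u\in\mathbb S$ and $H(u,z)\le\gamma$ imply $\|u-z\|_1<\delta$.*
3. *Let $\mathbb E\subset\mathbb S_\alpha$ be closed in $L_\alpha(\mu)$. Then $C_{\mathbb E}:=\sup_{p\in\mathbb E}\int p_\alpha^{1/\alpha}d\mu<\infty$. If $p_n\in\mathbb E$ and $p_{n,\alpha}\to u$ in $L_1(\mu)$, then $p_n$ converges in $L_\alpha(\mu)$ to some $p\in\mathbb E$ with $p_\alpha=u$.*

**Proof.** Item 1 follows from Fatou's lemma along a.e. convergent subsequences.

The ratio $d(t,1)/(\sqrt t-1)^2$ extends to a positive continuous function on $(0,\infty)$, with positive or infinite limits at both ends. Hence $d(a,b)\ge c(\sqrt a-\sqrt b)^2$ for some $c>0$. With $x=\|\sqrt u-\sqrt z\|_2$, we get $cx^2\le H(u,z)$, while the Cauchy–Schwarz inequality gives $\|u-z\|_1\le x(2+x)$. This proves item 2.

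For item 3, note that $\int p_\alpha^{1/\alpha}d\mu=(\int p^\alpha d\mu)^{-1/\alpha}$. This is bounded on $\mathbb E$, since $\mathbb E$ is closed and omits $0$. Next, write $p_n=c_np_{n,\alpha}^{1/\alpha}$. Fatou's lemma gives $\liminf 1/c_n\ge\int u^{1/\alpha}d\mu>0$, so $(c_n)$ is bounded. For any limit point $c$, the function $cu^{1/\alpha}$ is an $L_\alpha$-limit of a subsequence of $(p_n)$ and so belongs to $\mathbb E$. It therefore integrates to one, which determines $c$. □

### 2.2. Strong Projections and Small Sets

**Definition 1** (Strong Forward Projection). *For a non-empty set $\mathbb E\subset\mathbb S_\alpha$, let*

$$\mathbb D=\{q\in\mathbb S_\alpha:\mathcal{RE}_{\alpha,\beta}(p,q)<\infty\text{ for some }p\in\mathbb E\}.$$

*A forward projection of $q\in\mathbb D$ is a minimizer $p^*$ of $\mathcal{RE}_{\alpha,\beta}(\cdot,q)$ on $\mathbb E$. It is strong if every minimizing sequence converges to $p^*$ in $L_\alpha(\mu)$. We write $\mathbb G$ for the set of $q\in\mathbb D$ having a strong forward projection.*

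A strong projection is necessarily unique. Let $\mathbb B_\delta$ be the set of $q\in\mathbb D$ having two minimizing sequences with $\|p_{n,\alpha}-p'_{n,\alpha}\|_1\ge\delta$ for all $n$. If $q\in\mathbb D$ lies in no $\mathbb B_\delta$, the escorts of every minimizing sequence are Cauchy, and interlacing shows that their limits agree. For closed $\mathbb E$, Lemma 1 then yields

$$
\mathbb D\setminus\mathbb G\subset\bigcup_{n\ge1}\mathbb B_{1/n}. \tag{3}
$$

**Definition 2** (Porosity). *A subset $N$ of a Banach space is porous if, for each $x\in N$, there is $c>0$ such that every ball centered at $x$ of sufficiently small radius $r$ contains a ball of radius $cr$ disjoint from $N$. A countable union of porous sets is σ-porous.*

Every σ-porous set is meagre. Porosity is preserved by locally bi-Lipschitz homeomorphisms between open sets.

## 3. Geometry of the Relative (α, β)-Entropy under a Change of Prior

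### 3.1. Bounded Tilts

For bounded measurable $h$, define the tilted prior $q^{(h)}=qe^h/\int qe^hd\mu$. Put $\ell_r(t)=(t^r-1)/r$ for $r\neq0$ and $\ell_0(t)=\log t$. The next lemma shows that tilting acts as a linear perturbation.

**Lemma 2** (Tilting Identity). *Let $u\in\mathbb S$ and $0\le v\in L_1(\mu)$ satisfy $H(u,v)<\infty$, and let $\log k$ be bounded. Then, with integrals taken over $\{v>0\}$,*

$$
\int|\ell_s(u/v)|\,v\,d\mu\le|s-1|H(u,v)+1+\|v\|_1, \tag{4}
$$

$$
H(u,kv)=H(u,v)-\int\ell_{1-s}(k)\,\ell_s(u/v)\,v\,d\mu+H(v,kv). \tag{5}
$$

**Proof.** Whenever $d(t,1)$ is finite, direct substitution gives

$$\ell_s(t)=(s-1)d(t,1)+t-1,\qquad d(t,k)=d(t,1)-\ell_{1-s}(k)\ell_s(t)+d(1,k).$$

Take $t=u/v$, multiply by $v$ and integrate. The set $\{v=0\}$ contributes equally to both sides of (5). □

### 3.2. Power Mixtures

For β < α, a weighted sum of divergences can be replaced by the divergence from a single nearby prior. The identity behind this is the known centroid property of power means; see [23].

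**Lemma 3** (Mixing Identity). *Let $s<1$, $q\in\mathbb S_\alpha$, $v=q_\alpha$ and $C<\infty$, and let $U$ be a neighborhood of $q$. For all sufficiently small $\epsilon>0$, the following holds with $\epsilon_i=\epsilon2^{-i}$ and $\Lambda=1+2\epsilon$. Whenever $z_0,z_1,\ldots\ge0$ satisfy $\int z_i\,d\mu\le C$ and $\int z_i^{1/\alpha}d\mu\le C$, the function*

$$\bar v=\Big[\Lambda^{-1}\Big(v^{1-s}+\sum_{i\ge0}\epsilon_iz_i^{1-s}\Big)\Big]^{1/(1-s)}$$

*is a positive multiple of $q'_\alpha$ for some $q'\in U$. Further, for some $c\in[0,\infty]$ and all $u\in\mathbb S$,*

$$
H(u,v)+\sum_{i\ge0}\epsilon_iH(u,z_i)=\Lambda H(u,\bar v)+c. \tag{6}
$$

**Proof.** Take $r\in\{1,1/\alpha\}$, and put $m=r/(1-s)$ and $\theta=\min(1,m)$. The functional $A(f)=(\int f^md\mu)^{\theta/m}$ is countably subadditive and θ-homogeneous on non-negative functions. Thus $f=\Lambda\bar v^{1-s}$ satisfies

$$A(v^{1-s})\le A(f)\le A(v^{1-s})+C^{\theta/m}\sum_i\epsilon_i^\theta .$$

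Since $f^m\ge v^r$, it follows that $f^m=\Lambda^m\bar v^{\,r}\to v^r$ in $L_1(\mu)$ as $\epsilon\to0$, uniformly in $(z_i)$. Using both values of $r$, we see that $q'=\bar v^{1/\alpha}/\int\bar v^{1/\alpha}d\mu$ tends to $q$ in $\mathbb S_\alpha$, again uniformly.

For (6), the definition of $\bar v$ gives the a.e. identity

$$d(u,v)+\sum_i\epsilon_id(u,z_i)=\Lambda d(u,\bar v)+d(\bar v,v)+\sum_i\epsilon_id(\bar v,z_i).$$

All its terms are non-negative, so it can be integrated. □

### 3.3. A Variational Principle in Measure

Let ν be a probability measure. The metric $\sigma(w,w')=\int\min(1,|w-w'|)\,d\nu$ is complete on measurable functions and describes convergence in measure. Put $\psi(x)=\sqrt{1+x^2}$, so that $|\psi'|\le1$.

**Theorem 1** (Variational Principle in Measure). *Let $T$ be a non-empty set, let $J:T\to\mathbb R$ be bounded below, and let $\|w_p\|_{L_1(\nu)}\le K$ for all $p\in T$, where $K\ge1$. For $y\in L_\infty(\nu)$, put*

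$$J_y(p)=J(p)-\int yw_p\,d\nu .$$

*For $\delta>0$, let $N_\delta$ be the set of $y$ for which $J_y$ has two minimizing sequences with $\sigma(w_{p_n},w_{p'_n})>\delta$ for all $n$. Then $N_\delta$ is porous.*

*More precisely, let $Z$ be dense in $L_1(\nu)$. There is $c=c(K,\delta)\in(0,1)$ such that, for every $y$ and all sufficiently small $\epsilon>0$, the ball of radius $c\epsilon$ about $y+\epsilon\psi'(z)$ misses $N_\delta$ for some $z\in Z$.*

**Proof.** Write $\Psi(w)=\int\psi(w)d\nu$ and

$$B(w,z)=\Psi(w)-\Psi(z)-\int\psi'(z)(w-z)\,d\nu .$$

The function ψ is convex, and $\psi''\ge(1+L^2)^{-3/2}$ on $[-L,L]$. If $w$ and $z$ have $L_1(\nu)$-norm at most $K+1$, the Markov and Cauchy–Schwarz inequalities therefore give

$$\sigma(w,z)\le\frac{2(K+1)}L+\big[2(1+L^2)^{3/2}B(w,z)\big]^{1/2},\qquad L>0 .$$

So we can choose $\gamma\in(0,1)$ such that $B(w,z)\le7\gamma$ implies $\sigma(w,z)\le\delta/2$ for all such $w,z$. Put $c=\gamma/(2K)$.

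Fix $y$, and let $M(y,\eta)=\{p:J_y(p)\le\inf J_y+\eta\}$. The finite quantity

$$S(\eta)=\sup\{\Psi(w_p):p\in M(y,\eta)\}$$

decreases to a limit $S_0$ as $\eta\downarrow0$. Choose $\eta_0>0$ with $S(\eta_0)\le S_0+\gamma$, and let $0<\epsilon\le\eta_0/(4K+1)$. Pick $p_0\in M(y,\gamma\epsilon)$ with $\Psi(w_{p_0})\ge S_0-\gamma$. Then pick $z\in Z$ with $\|z-w_{p_0}\|_{L_1(\nu)}\le\gamma$.

Suppose that $\|y'-y-\epsilon\psi'(z)\|_\infty\le c\epsilon$ and $p\in M(y',\gamma\epsilon)$. Since $|J_{y'}-J_y|\le2K\epsilon$, we have $p\in M(y,\eta_0)$. Hence

$$
\Psi(w_p)\le S_0+\gamma\le\Psi(z)+3\gamma. \tag{7}
$$

Adding the inequalities $J_{y'}(p)\le J_{y'}(p_0)+\gamma\epsilon$ and $J_y(p_0)\le J_y(p)+\gamma\epsilon$ gives

$$\int(y'-y)(w_p-w_{p_0})\,d\nu\ge-2\gamma\epsilon .$$

Therefore $\int\psi'(z)(w_p-w_{p_0})d\nu\ge-2\gamma-2Kc=-3\gamma$, and so

$$
\int\psi'(z)(w_p-z)\,d\nu\ge-4\gamma. \tag{8}
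$$

By (7) and (8), $B(w_p,z)\le7\gamma$. Thus $\sigma(w_p,z)\le\delta/2$ for every $p\in M(y',\gamma\epsilon)$, which shows that $y'\notin N_\delta$. □

## 4. The Forward Projection without Convexity

### 4.1. Generalized Projections on Arbitrary Sets

We begin with a result that needs neither convexity nor closedness.

**Theorem 2** (Generalized Forward Projection). *Fix α > 0, β ∈ ℝ, a non-empty set $\mathbb E\subset\mathbb S_\alpha$ and $q\in\mathbb D$. For every $h$ outside a σ-porous subset of $L_\infty(Q)$, there is $u_h\ge0$ with $\int u_h\,d\mu\le1$ such that $p_{n,\alpha}\to u_h$ in $Q$-measure for every minimizing sequence $(p_n)$ of $\mathcal{RE}_{\alpha,\beta}(\cdot,q^{(h)})$ on $\mathbb E$. If β ≥ α, the convergence holds in $L_1(\mu)$.*

**Proof.** Put $v=q_\alpha$, $\nu=Q_\alpha$, $t_p=p_\alpha/v$ and $w_p=\ell_s(t_p)$. The measures ν and $Q$ are equivalent. The escort of $q^{(h)}$ is proportional to $kv$, where $k=e^{\alpha h}$.

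Fix an integer $R\ge1$ and let $\|h\|_\infty<R$. Apply Lemma 2 to the pair $(v,k)$ and to the pair $(kv,1/k)$. It shows that each of $1+H(u,v)$ and $1+H(u,kv)$ is at most a constant times the other, uniformly in $u\in\mathbb S$ and $h$. Hence there is $A_R<\infty$ such that every minimizing sequence for every such $q^{(h)}$ eventually lies in

$$T_R=\{p\in\mathbb E:H(p_\alpha,v)\le A_R\}.$$

By (4), the family $(w_p)_{p\in T_R}$ is bounded in $L_1(\nu)$. By (5), on $T_R$ the function $H(p_\alpha,kv)$ equals $J_y(p)$ up to a constant, where

$$J(p)=H(p_\alpha,v),\qquad y=Y(h):=\ell_{1-s}(e^{\alpha h}).$$

The map $Y$ is a locally bi-Lipschitz homeomorphism of $L_\infty(\nu)$ onto an open subset. Let $N^R_\delta$ be the sets given by Theorem 1 for $T_R$. Then

$$N=\bigcup_{R,j\ge1}\{h:\|h\|_\infty<R,\ Y(h)\in N^R_{1/j}\}$$

is σ-porous.

Let $h\notin N$. For each minimizing sequence, $(w_{p_n})$ is Cauchy in measure, and by interlacing its limit $w$ does not depend on the sequence. Now $\ell_s$ is a homeomorphism of $[0,\infty]$ onto a closed subinterval of $[-\infty,\infty]$. Along a.e. convergent subsequences, we thus have $t_{p_n}\to t:=\ell_s^{-1}(w)$, and $\int t\,d\nu\le1$ by Fatou's lemma. Hence $t$ is finite a.e. and $t_{p_n}\to t$ in measure. We take $u_h=tv$.

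Finally, let $s\ge1$. For $p\in T_R$, the density $p_\alpha$ vanishes a.e. on $\{v=0\}$. The family $(t_p)_{p\in T_R}$ is uniformly ν-integrable, because $d(t,1)/t\to\infty$ as $t\to\infty$. Also, $\ell_s^{-1}(w)=(1+sw)^{1/s}$ is uniformly continuous. So, for each $\delta>0$, there is $\delta'>0$ such that

$$
p,p'\in T_R,\quad\sigma(w_p,w_{p'})\le\delta'\quad\Longrightarrow\quad\|p_\alpha-p'_\alpha\|_1<\delta. \tag{9}
$$

This gives the convergence in $L_1(\mu)$. □

### 4.2. Existence and Uniqueness on Closed Sets

For β < α the limit $u_h$ may have mass less than one, so Theorem 2 does not by itself produce a member of $\mathbb E$. Our main theorem nevertheless gives true projections for all parameter values.

**Theorem 3** (Forward Projection on Closed Sets). *Fix α > 0 and β ∈ ℝ, and let $\mathbb E\subset\mathbb S_\alpha$ be non-empty and closed in $L_\alpha(\mu)$.*

(i) *The set $\mathbb G$ is dense in $\mathbb D$.*

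(ii) *If $L_1(\mu)$ is separable, then $\mathbb D\setminus\mathbb G$ is meagre in $\mathbb S_\alpha$.*

(iii) *If β ≥ α, then for every $q\in\mathbb D$ the set $\{h\in L_\infty(Q):q^{(h)}\notin\mathbb G\}$ is σ-porous.*

(iv) *If β < α, then every neighborhood of every $q\in\mathbb D$ contains a prior $q'\in\mathbb G$ whose projection $p^*$ satisfies, for some $\tau\in(0,1]$ and all $p\in\mathbb E$,*

$$
\mathcal{RE}_{\alpha,\beta}(p,q')\ge\mathcal{RE}_{\alpha,\beta}(p^*,q')+\frac1\kappa\log\Big[1-\tau+\tau e^{\kappa\,\mathcal{RE}_{\alpha,\beta}(p,p^*)}\Big]. \tag{10}
$$

*For κ = 0, the last term is read as $\tau\,\mathcal{RE}_{\alpha,\beta}(p,p^*)$.*

At τ = 1, inequality (10) is the Pythagorean relation of ([2], Theorem 5). We prove the last two parts first.

**Proof of Part (iii).** All tilts $q^{(h)}$ belong to $\mathbb D$, by Lemma 2 and because tilting preserves the support. Outside the σ-porous set of Theorem 2, the escorts of all minimizing sequences have a common $L_1$-limit. By Lemma 1, the sequences themselves converge to a common $p^*\in\mathbb E$, and $p^*$ is a minimizer. □

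**Proof of Part (iv).** Let $U$ be the neighborhood, $v=q_\alpha$ and $\mathbb E_\alpha=\{p_\alpha:p\in\mathbb E\}$. Take $\epsilon$ from Lemma 3 with $C=C_{\mathbb E}+2$.

Start with $J_0=H(\cdot,v)$. Given $J_{i-1}$, let $m_{i-1}$ be its infimum over $\mathbb E_\alpha$. Choose $u_i\in\mathbb E_\alpha$ with $J_{i-1}(u_i)\le m_{i-1}+\epsilon4^{-i}$, and set

$$J_i=J_{i-1}+\epsilon2^{-i}H(\cdot,u_i).$$

Then $m_{i-1}\le m_i\le J_i(u_i)\le m_{i-1}+\epsilon4^{-i}$. So $m_i$ and $J_i(u_i)$ have a common finite limit $m_\infty$. For $j\ge i$,

$$m_{i-1}+\epsilon2^{-i}H(u_j,u_i)\le J_i(u_j)\le J_j(u_j)\le m_{i-1}+2\epsilon4^{-i},$$

and hence $H(u_j,u_i)\le2^{1-i}$. By Lemma 1, $(u_j)$ converges in $L_1(\mu)$ to $u^*=p^*_\alpha$ for some $p^*\in\mathbb E$. Lower semi-continuity gives $J_i(u^*)\le m_\infty$ for every $i$. Since $J_\infty:=\sup_iJ_i\ge m_\infty$ on $\mathbb E_\alpha$, the point $u^*$ minimizes $J_\infty$ there.

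Now apply Lemma 3 with $z_0=u^*$ and $z_i=u_i$ for $i\ge1$, obtaining $\bar v$ and $q'\in U$. The left side of (6) is $J_\infty(u)+\epsilon H(u,u^*)$. It is finite at $u^*$, so both $c$ and $H(u^*,\bar v)$ are finite. Therefore

$$
\Lambda\big[H(u,\bar v)-H(u^*,\bar v)\big]\ge\epsilon H(u,u^*),\qquad u\in\mathbb E_\alpha. \tag{11}
$$

Put $I^*=\int(u^*)^s\bar v^{1-s}d\mu$, which is finite. Since $\Lambda\bar v^{1-s}\ge\epsilon(u^*)^{1-s}$, we have $\tau:=\epsilon/(\Lambda I^*)\in(0,1]$. Together with $H(u^*,\bar v)<\infty$, this shows that $\mathcal{RE}_{\alpha,\beta}(p^*,q')<\infty$. By (11) and Lemma 1, $p^*$ is a strong projection of $q'$.

Finally, write $\Delta=\mathcal{RE}_{\alpha,\beta}(p,q')-\mathcal{RE}_{\alpha,\beta}(p^*,q')$. Dividing (11) by $\alpha\Lambda I^*$ gives

$$\frac{e^{\kappa\Delta}-1}{\kappa}\ge\tau\,\frac{e^{\kappa\mathcal{RE}_{\alpha,\beta}(p,p^*)}-1}{\kappa},$$

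or $\Delta\ge\tau\,\mathcal{RE}_{\alpha,\beta}(p,p^*)$ if $s=0$. This is (10). □

**Proof of Part (i).** For β < α, use Part (iv). For β ≥ α, Part (iii) and Baire's theorem give $h_n\to0$ in $L_\infty(Q)$ with $q^{(h_n)}\in\mathbb G$, and $q^{(h_n)}\to q$. □

Part (ii) does not follow from density, because the divergence need not be continuous in the prior. We use the following lemma in place of continuity.

**Lemma 4.** *Under the assumptions of Part (ii), there is a countable family $\mathcal H$ of bounded functions with the following property. For each a.e. positive $q\in\mathbb D$, each neighborhood $U$ of $q$ and each $\delta>0$, some $h\in\mathcal H$ satisfies $q^{(h)}\in U\setminus\mathbb B_\delta$.*

**Proof.** Let $\mu_0$ be a probability measure equivalent to μ. For each integer $M\ge1$, choose countable $L_1(\mu_0)$-dense subsets of $\{z:|z|\le M\}$ and of $\{z:0\le z\le M\}$. Let $Z$ be the union of all these subsets. By bounded convergence, $Z$ is dense in $L_1(\nu)$ for every probability measure $\nu\ll\mu$. Put $v=q_\alpha$ and $\nu=Q_\alpha$.

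*The Case $s\ge1$:* Let $\mathcal H$ consist of the functions $Y^{-1}(\epsilon\psi'(z))$ with $z\in Z$ and rational $\epsilon\in(0,1/s)$. The map $Y$ acts pointwise, so $\mathcal H$ does not depend on $q$. For small $\epsilon$, all these functions satisfy $\|h\|_\infty<1$ and $q^{(h)}\in U$. Apply Theorem 1 on $T_1$ at $y=0$, with the number $\delta'$ from (9). It gives such an $h$ with $Y(h)\notin N^1_{\delta'}$. By (9), $q^{(h)}\notin\mathbb B_\delta$.

*The Case $s<1$:* Let $\mathcal H$ consist of the functions

$$h=\frac{\log(1+2\epsilon z^{1-s})}{\alpha-\beta},\qquad 0\le z\in Z,\quad\epsilon>0\text{ rational}.$$

Take a rational $\epsilon$ from Lemma 3 with $C=C_{\mathbb E}+2$. By Lemma 1, choose $\gamma>0$ such that $H(u,z')\le2\gamma$ implies $\|u-z'\|_1<\delta/2$ for $u\in\mathbb S$. Let $m=\inf_{\mathbb E_\alpha}H(\cdot,v)$, pick $u_0\in\mathbb E_\alpha$ with $H(u_0,v)\le m+\epsilon\gamma$, and put $t_0=u_0/v$.

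Convexity of $d$ in its second argument gives

$$d\big(t_0,\min(t_0,M)\big)\le\frac{t_0}{1-s}\,1_{\{t_0>M\}}.$$

Fix $M$ so that the ν-integral of the right side is less than γ. Choose $z_n\in Z$ with $0\le z_n\le M$ and $z_n\to\min(t_0,M)$ a.e. We have $d(t_0,z_n)\le d(t_0,0)+d(t_0,M)$, and this bound is ν-integrable by Lemma 2. Also, $v$ and $v^{1/\alpha}$ are μ-integrable. By dominated convergence, some $z=z_n$ satisfies

$$H(u_0,zv)\le\gamma,\qquad\int zv\,d\mu\le C,\qquad\int(zv)^{1/\alpha}d\mu\le C .$$

Apply Lemma 3 with every $z_i$ equal to $zv$. The resulting prior is $q^{(h)}\in U$, with $h\in\mathcal H$ as above. By (6), its minimizing sequences correspond to those of $H(u,v)+2\epsilon H(u,zv)$ on $\mathbb E_\alpha$. At $u_0$, this function is at most $m+3\epsilon\gamma$. So every minimizing sequence eventually satisfies $H(p_{n,\alpha},zv)\le2\gamma$, and hence $\|p_{n,\alpha}-zv\|_1<\delta/2$. Thus $q^{(h)}\notin\mathbb B_\delta$. □

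**Proof of Part (ii).** We use two standard facts about Polish spaces ([24], 21.6 and 8.26). Analytic sets have the Baire property, and a non-meagre set with the Baire property is comeagre in some non-empty open set.

The spaces $\mathbb E$ and $\mathbb S_\alpha$ are Polish, and $\mathcal{RE}_{\alpha,\beta}$ is lower semi-continuous on their product. Put $F(q)=\inf_{p\in\mathbb E}\mathcal{RE}_{\alpha,\beta}(p,q)$ and

$$F_\delta(q)=\inf\big\{\max[\mathcal{RE}_{\alpha,\beta}(p,q),\mathcal{RE}_{\alpha,\beta}(p',q)]:p,p'\in\mathbb E,\ \|p_\alpha-p'_\alpha\|_1\ge\delta\big\}.$$

The strict lower level sets of $F$ and $F_\delta$ are projections of Borel sets, and hence analytic. So $\mathbb B_\delta=\{F_\delta=F<\infty\}$ has the Baire property.

Suppose that $\mathbb B_\delta$ is not meagre. Then $U\setminus\mathbb B_\delta$ is meagre for some non-empty open set $U$. Each map $q\mapsto q^{(h)}$ is a homeomorphism of $\mathbb S_\alpha$, so the set

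$$\mathbb M=\bigcup_{h\in\mathcal H}\{q:q^{(h)}\in U\setminus\mathbb B_\delta\}$$

is meagre.

The a.e. positive members of $\mathbb S_\alpha$ form a dense $G_\delta$ set. Indeed, the sets $\{q:\mu_0(q=0)<1/n\}$ are open, and density follows by mixing with a fixed positive member of $\mathbb S_\alpha$. By Baire's theorem, there is an a.e. positive $q\in(U\cap\mathbb B_\delta)\setminus\mathbb M$. This contradicts Lemma 4. Hence every $\mathbb B_\delta$ is meagre, and (3) completes the proof. □

**Remark 1.** *If 0 < β < α, then $\mathbb D$ contains every positive prior, so Part (ii) says that $\mathbb G$ is comeagre. For other parameter values, $\mathbb D$ may itself be meagre. Parts (i), (iii) and (iv) remain informative in that case, since they apply at every point of $\mathbb D$.*

### 4.3. Sharpness

**Example 1** (Part (iii) Fails for Every β < α). Let $\Omega=\{1,2,\ldots\}$ with the counting measure, let $q$ have the escort $v(j)=2^{-j}$, and fix $R>0$. For $n\ge n_0\ge4$, let $p_n$ have the escort

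$$u_n=(1-a_n)v+a_n1_{\{n\}},\qquad a_n=\tfrac12+\tfrac1n .$$

Since $\inf_np_n(n)>0$, no subsequence of $(p_n)$ converges in $L_\alpha$, and $\mathbb E=\{p_n:n\ge n_0\}$ is closed.

Let $\|h\|_\infty\le R$ and $k=e^{\alpha h}$. For $a\in[1/2,1]$, we have $d(a,b)=a/(1-s)+O(b^{1-s}+b|\log b|)$ as $b\to0$. So, uniformly in $h$ and for some $r<1$,

$$H(u_n,kv)=\chi(a_n)+O(r^n),\qquad\chi(a)=H\big((1-a)v,kv\big)+\frac a{1-s}.$$

The derivative $\chi'(a)=(1-a)^{s-1}\sum_jv(j)k(j)^{1-s}/(1-s)$ has a uniform positive lower bound on $[1/2,3/4]$. If $n_0$ is large, all the values $H(u_n,kv)$ therefore exceed their limit $\chi(1/2)$. Thus no $q^{(h)}$ with $\|h\|_\infty\le R$ has a projection.

**Example 2** (Part (iv) Fails for Every β ≥ α). Let $\mathbb E$ consist of the two point masses on $\Omega=\{1,2\}$. For a positive prior $q'$ and $p\ne p^*$, the left side of (10) is finite and the right side is infinite.

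**Example 3** (Exceptional Sets for All Parameters). Fix any α > 0 and β ∈ ℝ. Let $q=1$ on $[0,1]$ with the Lebesgue measure, and let $K\subset L_\infty$ be bounded and relatively compact in $L_1$. We construct a closed set on which no $q^{(h)}$ with $h\in K$ has a projection.

Let $r_n$ be the Rademacher functions. For $k=e^{\alpha h}$ and $a\in[1/2,3/4]$,

$$H(1+ar_n,k)=\chi_k(a)+\int r_ng_{a,k}\,d\mu,$$

where

$$\chi_k(a)=\tfrac12\int[d(1+a,k)+d(1-a,k)]\,d\mu,\qquad g_{a,k}=\tfrac12[d(1+a,k)-d(1-a,k)].$$

The functions $g_{a,k}$ form a relatively compact subset of $L_1$. Hence $|\int r_ng_{a,k}d\mu|\le\eta_n$ uniformly, for some positive $\eta_n\to0$. Also, $\chi_k'$ has a uniform positive lower bound on $[1/2,3/4]$.

For large $n$, let $p_n$ have the escort $1+(1/2+\sqrt{\eta_n})r_n$. These escorts are at mutual $L_1$-distance at least $1/2$, and the $p_n$ have a common positive lower bound, so they form a closed set. After discarding finitely many $n$, the values $H(p_{n,\alpha},k)$ exceed their limit $\chi_k(1/2)$ for every $h\in K$.

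### 4.4. Ordinary Linear Families

We now consider a class of sets on which no perturbation of the prior is needed. For measurable $f:\Omega\to\mathbb R^l$, let

$$\mathbb L=\Big\{p\in\mathbb S_\alpha:\int|f|p\,d\mu<\infty,\ \int fp\,d\mu=0\Big\}.$$

Put $\varphi(x)=d(x^\alpha,1)$. Then

$$\varphi'(x)=\alpha^2\,\frac{x^{\beta-1}-x^{\alpha-1}}{\beta-\alpha},$$

read as $\alpha^2x^{\alpha-1}\log x$ if β = α. Assume that $b=\max(\alpha,\beta)>1$, and put $b'=b/(b-1)$. Let $\varphi^*(y)=\max_{x\ge0}[xy-\varphi(x)]$, and let $X(y)$ be the set of maximizers.

If $\min(\alpha,\beta)\le1$, then φ is strictly convex and $X(y)$ is a singleton. If $\min(\alpha,\beta)>1$, then φ is concave near zero, and the slope $[\varphi(x)-\varphi(0)]/x$ has the unique minimizer

$$x_c=\left[\frac{\beta(\alpha-1)}{\alpha(\beta-1)}\right]^{1/(\beta-\alpha)},$$

read as $e^{-1/[\alpha(\alpha-1)]}$ if β = α. The minimal slope is $y_c=\varphi'(x_c)$, and φ is strictly convex on $[x_c,\infty)$. In this case, therefore,

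$$
X(y)=\begin{cases}\{0\},&y<y_c,\\ \{0,x_c\},&y=y_c,\\ \{\text{the root }x>x_c\text{ of }\varphi'(x)=y\},&y>y_c.\end{cases} \tag{12}
$$

**Theorem 4** (Forward Projection on a Linear Family). *Let $\max(\alpha,\beta)>1$, and let $q\in\mathbb S_\alpha$ be a.e. positive with $(1+|f|)q^{1-\alpha}\in L_{b'}(Q_\alpha)$. Suppose that $\mathcal{RE}_{\alpha,\beta}(p_0,q)<\infty$ for some a.e. positive $p_0\in\mathbb L$. If $\min(\alpha,\beta)>1$, suppose also that μ is non-atomic.*

*Then $q$ has a forward projection on $\mathbb L$. There is $\theta\in\mathbb R^l$ such that the projections are exactly the $p\in\mathbb L$ satisfying, for some $c>0$,*

$$
c\,p/q\in X\big(q^{1-\alpha}\,\theta\cdot f\big)\quad\text{a.e.} \tag{13}
$$

*The projection is unique if $\min(\alpha,\beta)\le1$, and otherwise whenever $\mu(q^{1-\alpha}\theta\cdot f=y_c)=0$.*

**Proof.** We may assume that the components of $f$ are linearly independent modulo null sets. Put $\nu=Q_\alpha$, $g=q^{1-\alpha}f$ and $\Phi(x)=\int\varphi(x)d\nu$. We have $\varphi(1)=0$ and $\varphi(x)\ge c_1x^b-c_2$ for some $c_1>0$. Consequently,

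$$
y\le\varphi^*(y)\le C(1+|y|^{b'}),\qquad\max X(y)\le C(1+|y|^{b'-1}). \tag{14}
$$

Let $\mathbb K$ be the set of non-negative $x\in L_b(\nu)$ with $\Phi(x)<\infty$ and $\int gx\,d\nu=0$. By Hölder's inequality and the moment condition, its non-zero elements are exactly the functions $cp/q$ with $c>0$, $p\in\mathbb L$ and $\mathcal{RE}_{\alpha,\beta}(p,q)<\infty$. Minimizing $H(mp_\alpha,q_\alpha)$ over $m>0$ gives

$$
\min_{c>0}\Phi(cp/q)=\frac\alpha\beta\Big[1-e^{-\beta\,\mathcal{RE}_{\alpha,\beta}(p,q)}\Big], \tag{15}
$$

read as $\alpha\,\mathcal{RE}_{\alpha,\beta}(p,q)$ if β = 0. The right side is strictly increasing in the divergence and is smaller than $\Phi(0)$. It thus suffices to find the minimizers of Φ on $\mathbb K$.

By (14), the convex function $G(\theta)=\int\varphi^*(\theta\cdot g)d\nu$ is finite. Let $e\in\mathbb R^l\setminus\{0\}$ and $x_0=p_0/q$. Since $x_0>0$ and $\int(e\cdot g)x_0\,d\nu=0$, the set $\{e\cdot g>0\}$ has positive measure. So $x_1=x_0(1+1_{\{e\cdot g>0\}})$ satisfies $\int(e\cdot g)x_1d\nu>0$ and $\Phi(x_1)\le\Phi(x_0)+\Phi(2x_0)<\infty$. It follows that

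$$G(re)\ge r\int(e\cdot g)x_1\,d\nu-\Phi(x_1)\to\infty\quad\text{as }r\to\infty .$$

A finite convex function on $\mathbb R^l$ that tends to infinity along every ray attains its minimum. Let θ be a minimizer of $G$.

Let $x_-$ and $x_+$ be the smallest and largest elements of $X(\theta\cdot g)$. They belong to $L_b(\nu)$ by (14), and they are the left and right derivatives of $\varphi^*$ at $\theta\cdot g$. Hence, for every $e$,

$$
0\le G'(\theta;e)=\int\max\{(e\cdot g)x_-,(e\cdot g)x_+\}\,d\nu. \tag{16}
$$

The right side of (16) is the support function of the set

$$\Big\{\int g\,(x_+1_A+x_-1_{\Omega\setminus A})\,d\nu:A\in\mathcal A\Big\}.$$

If $\min(\alpha,\beta)\le1$, this set is a singleton. Otherwise we use Lyapunov's theorem ([25], Theorem 5.5), by which the range of a finite non-atomic $\mathbb R^l$-valued measure is compact and convex. In both cases, (16) shows that the set contains $0$. So there is a measurable $x^*\in X(\theta\cdot g)$ with $\int gx^*d\nu=0$, and $\Phi(x^*)=-G(\theta)$.

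For any $x\in\mathbb K$,

$$\Phi(x)=\int[\varphi(x)-(\theta\cdot g)x]\,d\nu\ge-G(\theta),$$

with equality if and only if $x\in X(\theta\cdot g)$ a.e. Together with (15), this proves existence and (13). In the stated cases of uniqueness, $X(\theta\cdot g)$ is a.e. a singleton. □

**Remark 2.** *For min(α, β) > 1, formulas (12) and (13) show that $p^*/q$ is bounded away from zero on the support of a projection $p^*$. If that support is proper, the ratio therefore drops to zero by a jump.*

*For max(α, β) < 1, existence can fail. Take $q=1$ on $[0,1]$ and $f=1-2\cdot1_{[0,1/4]}$. For $n\ge4$, the functions $x_n=1+(n/2)1_{[0,1/n]}$ satisfy the constraint, and $\Phi(x_n)\to0$. By (15), the infimum of the divergence over $\mathbb L$ is zero, although $q\notin\mathbb L$.*

## 5. Statistical Applications: The Reverse Projection

Given a true density $g$ and a model $\mathcal F$, the minimum relative (α, β)-entropy (MRE) functional selects a minimizer of $\mathcal{RE}_{\alpha,\beta}(g,f)$ over $f\in\mathcal F$. For $g\notin\mathcal F$, its existence and uniqueness were obtained in ([2], Corollary 2) when $\mathcal F^{\alpha-\beta}$ is convex and closed. Define strong reverse projections as in Definition 1, with the arguments exchanged.

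**Corollary 1** (The MRE Functional for Closed Models). *Fix α > 0 and β ∈ ℝ, and let $\mathcal F\subset\mathbb S_\alpha$ be non-empty and closed in $L_\alpha(\mu)$. Let $\mathbb D'$ be the set of $g\in\mathbb S_\alpha$ with $\inf_{f\in\mathcal F}\mathcal{RE}_{\alpha,\beta}(g,f)<\infty$. Let $\mathbb G'$ be the set of $g\in\mathbb D'$ having a strong reverse projection $f_g$.*

1. *The set $\mathbb G'$ is dense in $\mathbb D'$. If $L_1(\mu)$ is separable, then $\mathbb D'\setminus\mathbb G'$ is meagre in $\mathbb S_\alpha$.*
2. *Let 0 < β < α and $g\in\mathbb G'$. Suppose that $g_n\in\mathbb S_\alpha$ converge to $g$ in $L_\alpha(\mu)$, and that $f_n\in\mathcal F$ minimize $\mathcal{RE}_{\alpha,\beta}(g_n,\cdot)$ up to errors tending to zero. Then $f_n\to f_g$ in $L_\alpha(\mu)$.*

**Proof.** Item 1 follows from Theorem 3 and the identity $\mathcal{RE}_{\alpha,\beta}(g,f)=\mathcal{RE}_{\alpha,\alpha-\beta}(f,g)$. For item 2, we have $e^{\kappa\mathcal{RE}_{\alpha,\beta}(g,f)}=\int g_\alpha^sf_\alpha^{1-s}d\mu$ with $0<s<1$. Hölder's inequality gives

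$$\sup_{f\in\mathcal F}\Big|e^{\kappa\mathcal{RE}_{\alpha,\beta}(g_n,f)}-e^{\kappa\mathcal{RE}_{\alpha,\beta}(g,f)}\Big|\le\|g_{n,\alpha}-g_\alpha\|_1^s\to0 .$$

So $(f_n)$ is a minimizing sequence for $g$. □

At α = β = 1, item 1 applies to the maximum likelihood functional on any $L_1$-closed model. For 0 < β < α and separable $L_1(\mu)$, the two items cover a comeagre set of true densities. For each of these, an almost surely $L_\alpha$-consistent density estimate leads to almost surely convergent MRE fits, without any compactness or convexity of the model.

## 6. Conclusions

We have shown that, on any $L_\alpha$-closed set, unique projections of the relative (α, β)-entropy exist for a dense subset of the priors at finite divergence, with only a meagre set of exceptions in the separable case. The line β = α separates two regimes. On and above it, arbitrarily small bounded tilts of the prior suffice. Below it they may fail, but power mixtures restore existence and give a weakened Pythagorean inequality.

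For linear families, our result is limited to finitely many constraints and to the conditions of Theorem 4. In particular, we have not treated the boundary case max(α, β) = 1, or measures with atoms when min(α, β) > 1.
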